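# Existence and Well-Posedness under All Constraints and Private Costs for Symmetric Vector Quasi-Equilibrium Problems with Separately Continuous Biaffine Payoffs

Claude

*Autonomous unpublished manuscript*

We consider bounded, separately continuous, biaffine payoffs on compact metrizable convex sets, with values in a finite-dimensional ordered space. We determine exactly when the symmetric vector quasi-equilibrium problem is solvable, and exactly when it is generalized Levitin-Polyak well-posed, for all closed convex constraints and all continuous affine private costs. Both fixed and continuously moving constraints are treated. For fixed constraints and scalar payoffs, neither of which is additively separable, both properties are equivalent to the reciprocal semicontinuity condition of Simon and Reny.

## 1. Introduction

Well-posedness in the sense of Tykhonov [1], and of Levitin and Polyak [2], asks that approximate solutions approach exact ones. The symmetric vector quasi-equilibrium problem, abbreviated (SVQEP), is a two-player game with vector payoffs and moving constraints. Fu [3] proved that it has a solution for continuous, properly quasiconvex payoffs, and Farajzadeh [4] treated demicontinuous, naturally quasiconvex ones. Zhang [5] studied its Levitin-Polyak well-posedness. Wang, Zhang, and Fang [6] admitted one-sided discontinuities and derived well-posedness from the hypotheses of existence theorems. Their work raises two questions. How much discontinuity can be allowed? And must hypotheses that give existence also give well-posedness?

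For scalar games, Dasgupta and Maskin [7] assumed that the sum of the payoffs is semicontinuous. Simon [8] and Reny [9] weakened this to reciprocal semicontinuity, and still weaker sufficient conditions are known [9, 10]. Existence in a single game has been characterized by transfer conditions on deviations [11, 12]. Carmona [13] gave counterexamples to some natural weakenings of Reny's conditions. Levy [14], using a three-player game of Simon and Tomkowicz [15], showed that separate continuity does not guarantee even approximate equilibria. Closest in spirit to this paper is the characterization of the zero-sum win-lose games all of whose subgames have a value [16, 17].

We answer both questions for bounded, separately continuous, biaffine payoffs $f,g$ on compact metrizable convex sets, with values in a finite-dimensional space. This class contains the mixed extensions of all bounded separately continuous games on compact metric spaces with finitely many criteria. We fix $f,g$ and ask for solvability, or well-posedness, for all closed convex constraints and all continuous affine costs that depend only on a player's own strategy. In the following table, $\lambda,\mu$ range over the nonzero positive linear functionals.

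| | Always solvable if and only if | Always well-posed if and only if |
|---|---|---|
| Fixed constraints | some pair $(\lambda f,\mu g)$ is reciprocally semicontinuous or has an additively separable member | every pair $(\lambda f,\mu g)$ is reciprocally semicontinuous |
| Continuously moving constraints | some pair $(\lambda f,\mu g)$ is jointly continuous | every pair $(\lambda f,\mu g)$ is jointly continuous |

Sufficiency follows from known arguments, which we include. The contribution is necessity, which to our knowledge is new in all four cases. The main case is existence under fixed constraints. It is a converse of the Simon-Reny theorem for this class. It also shows that if solutions always exist, then one pair of weights produces solutions for all constraints and costs.

Section 2 introduces the jumps of a payoff pair and a diagonal model for them. Section 3 treats existence, and Section 4 treats well-posedness.

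## 2. Preliminaries

Let $C$ and $D$ be nonempty compact metrizable convex subsets of real locally convex Hausdorff spaces, with compatible metrics denoted by $d$. Let $Z$ be finite-dimensional, let $P\subset Z$ be a closed convex pointed cone, and let $k_0\in\operatorname{int}P$. The set of *weights*
$$B=\{\lambda\in Z^*:\lambda\ge0\text{ on }P,\ \lambda k_0=1\}$$
is compact and convex, and $z\in\operatorname{int}P$ if and only if $\lambda z>0$ for all $\lambda\in B$. We use the norm $|z|=\max_{\lambda\in B}|\lambda z|$ on $Z$ and the maximum norm on $Z\times Z$.

**Standing assumption.** The mappings $f,g:C\times D\to Z$ are bounded, and they are affine and continuous in each variable separately. They are the losses of players 1 and 2. We write $h=(f,g)$ and $\|h\|=\sup|h|$.

*Moving constraints* are upper and lower semicontinuous maps $S:C\times D\to2^C$ and $T:C\times D\to2^D$ with nonempty closed convex values. *Fixed constraints* are constant maps of this kind. Problem (SVQEP) asks for $\bar x\in S(\bar x,\bar y)$ and $\bar y\in T(\bar x,\bar y)$ such that
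$$
\begin{aligned}
f(x,\bar y)-f(\bar x,\bar y)&\notin-\operatorname{int}P\quad\forall x\in S(\bar x,\bar y),\\
g(\bar x,y)-g(\bar x,\bar y)&\notin-\operatorname{int}P\quad\forall y\in T(\bar x,\bar y).
\end{aligned}\tag{1}
$$
*Private costs* are continuous affine mappings $c:C\to Z$ and $c':D\to Z$. They change the losses to $f(x,y)+c(x)$ and $g(x,y)+c'(y)$.

*Definition 1.* The pair $(f,g)$ is *universally solvable* for fixed (moving) constraints if (SVQEP) has a solution for all private costs and all fixed (moving) constraints.

The next lemma is the separation theorem. Its use in vector games goes back to Shapley [18].

**Lemma 2.** *A nonempty convex set $A\subset Z$ is disjoint from $-\operatorname{int}P$ if and only if some $\lambda\in B$ is nonnegative on $A$.*

In particular, for fixed constraints, the solutions of (1) are the Nash equilibria of the scalar games with losses $(\lambda f,\mu g)$, where $\lambda,\mu\in B$.

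*Definition 3.* A *jump* is a vector $(a,b)\in Z\times Z$ such that $h(x_n,y_n)-h(x,y)\to(a,b)$ for some sequence $(x_n,y_n)\to(x,y)$. A pair $(\lambda,\mu)\in B\times B$ is *reciprocal* if every jump satisfies
$$\lambda a\le0,\ \mu b\le0\quad\Longrightarrow\quad\lambda a=\mu b=0.\tag{2}$$
A function on $C\times D$ is *separable* if it is the sum of a function of $x$ and a function of $y$.

*Remark 4.* Condition (2) is the reciprocal upper semicontinuity of $(-\lambda f,-\mu g)$ in the sense of [8, 9]. For $S=C$ and $T=D$, hypothesis (2) of [6, Theorem 4] says that all jumps lie in $P\times P$. Private costs affect neither jumps nor separability.

Put $X_0=\operatorname{span}(C-C)$ and $Y_0=\operatorname{span}(D-D)$. The bilinear part $\hat h=(\hat f,\hat g)$ of $h$ is defined on $X_0\times Y_0$ by
$$\hat h(x-x',y-y')=h(x,y)-h(x,y')-h(x',y)+h(x',y').$$
Thus $\lambda f$ is separable exactly when $\lambda\hat f=0$. For a sequence as in Definition 3, separate continuity gives
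$$\hat h(x_n-x,y_n-y)\to(a,b),\qquad \hat h(x_n-x,v)\to0,\qquad\hat h(u,y_n-y)\to0\tag{3}$$
for all $u\in X_0$ and $v\in Y_0$.

Let
$$Q=\Big\{(p_n)_{n\ge0}:p_n\ge0,\ \sum_np_n\le1\Big\},\qquad\omega(p)=\sum_n2^{-n}p_n,$$
and let $e_n$ denote the unit vectors. Let $\Omega$ be the set of arrays $\xi=(\xi_{kn})_{k\ge1,n\ge0}$ whose $k$th *block* $\xi_k$ lies in $2^{-k-1}Q$. Both $Q$ and $\Omega$ are convex, and they are compact for coordinatewise convergence.

The following lemma realizes countably many jumps in blocks that do not interact. Its proof is a variant of the classical selection of biorthogonal sequences.

**Lemma 5.** *Let $U\subset X_0$ and $V\subset Y_0$ be finite-dimensional subspaces. They contain compact convex neighborhoods of zero, $U_0$ and $V_0$, with the following property. Given nonzero jumps $(a_k,b_k)$, $k\ge1$, and tolerances $\eta_{kn}>0$, there are continuous affine maps*
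$$I:U_0\times\Omega\to C,\qquad I':V_0\times\Omega\to D$$
*and vectors with $|(a_{kn},b_{kn})-(a_k,b_k)|\le\eta_{kn}$ such that the following hold.*

(i) *There are continuous affine functions $\ell_{kn}$ on $C$ and $\ell'_{kn}$ on $D$ with $\ell_{kn}(I(u,\xi))=\xi_{kn}$ and $\ell'_{kn}(I'(v,\zeta))=\zeta_{kn}$.*

(ii) *Suppose that $c_{kn},c'_{kn}\in Z$ and $\sum_{k,n}(|c_{kn}|+|c'_{kn}|)/|(a_k,b_k)|<\infty$. Then, for suitable private costs, the two losses at $(I(u,\xi),I'(v,\zeta))$ are*
$$\hat f(u,v)+\sum_{k,n}\xi_{kn}(\zeta_{kn}a_{kn}+c_{kn}),\qquad
\hat g(u,v)+\sum_{k,n}\zeta_{kn}(\xi_{kn}b_{kn}+c'_{kn}),\tag{4}$$
*each up to a continuous term depending only on the opponent's strategy.*

*Proof.* Take a polytope in $C$ whose direction space contains $U$, and a relative interior point $o$ of it. Choose $U_0$ with $o+4U_0\subset C$, and choose $V_0$ in the same way.

We may assume that $\eta_{kn}\le|(a_k,b_k)|/2$. Let $(x^k_m,y^k_m)\to(x^k,y^k)$ realize the $k$th jump. Enumerate the indices $\alpha=(k,n)$ in a sequence, and fix $\theta_\alpha>0$ with $\sum_\alpha\theta_\alpha=1/4$. We construct $u_\alpha\in X_0$ and $v_\alpha\in Y_0$ inductively.

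At step $\alpha=(k,n)$, define a linear map on $X_0$ by $\Phi(u)=(\hat h(u,v))_v$, where $v$ runs through a basis of $V$ and the vectors $v_\beta$ already chosen. Its range is finite-dimensional. Hence some polytope $C_\alpha\subset C$ has a direction space that $\Phi$ maps onto $\Phi(X_0)$. By (3), this space contains vectors $w_m\to0$ with $\Phi(w_m)=\Phi(x^k_m-x^k)$. Construct $w'_m$ symmetrically, using $U$ and the earlier $u_\beta$. Since $h$ is bounded, (3) gives
$$\hat h(x^k_m-x^k-w_m,\ y^k_m-y^k-w'_m)\to(a_k,b_k).$$

Let $o_\alpha$ be a relative interior point of $C_\alpha$. Choose $m\ge n$ so large that the last expression is within $\eta_\alpha$ of its limit, that $o_\alpha-w_m/\theta_\alpha\in C$, and that the symmetric inclusion holds in $D$. Set
$$x_\alpha=x^k_m,\qquad w_\alpha=w_m,\qquad u_\alpha=x_\alpha-x^k-w_\alpha.$$
Define $v_\alpha$ symmetrically, and put $(a_\alpha,b_\alpha)=\hat h(u_\alpha,v_\alpha)$. The construction ensures that
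$$\hat h(u_\alpha,v_\beta)=0\ \ (\alpha\ne\beta),\qquad\hat h(u_\alpha,V)=\hat h(U,v_\alpha)=\{0\}.\tag{5}$$

Now define
$$I(u,\xi)=\frac{o+4u}{4}+\sum_\alpha(\theta_\alpha o_\alpha-\xi_\alpha w_\alpha)+\sum_k\Big[2^{-k-1}x^k+\sum_n\xi_{kn}(x_{kn}-x^k)\Big],$$
and define $I'$ symmetrically. The right side is a countable convex combination of points of $C$, so it lies in $C$. Since $x_{kn}\to x^k$ as $n\to\infty$, all the series converge uniformly, and $I$ is continuous.

Put $x_*=I(0,0)$ and $y_*=I'(0,0)$. For finitely supported $\xi$ we have $I(u,\xi)=x_*+u+\sum_\alpha\xi_\alpha u_\alpha$. Using (5), and passing to the limit first in $\xi$ and then in $\zeta$, we obtain
$$\hat h\big(I(u,\xi)-x_*,\ I'(v,\zeta)-y_*\big)=\hat h(u,v)+\sum_\alpha\xi_\alpha\zeta_\alpha(a_\alpha,b_\alpha).\tag{6}$$

Choose a linear functional $\psi_\alpha$ on $Z\times Z$ with $\psi_\alpha(a_\alpha,b_\alpha)=1$ and norm at most $2/|(a_k,b_k)|$. Put $\ell_\alpha(x)=\psi_\alpha\hat h(x-x_*,v_\alpha)$, and define $\ell'_\alpha$ symmetrically. Then (i) follows from (5) and continuity.

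Since $v_\alpha$ is a sum of two elements of $D-D$, we have $|\ell_\alpha|\le16\|h\|/|(a_k,b_k)|$. Therefore
$$c(x)=-f(x,y_*)+\sum_\alpha\ell_\alpha(x)c_\alpha,\qquad c'(y)=-g(x_*,y)+\sum_\alpha\ell'_\alpha(y)c'_\alpha$$
are private costs, and (6) gives (ii). $\square$

When $U=\{0\}$ and $V=\{0\}$, we write $I(\xi)$ and $I'(\zeta)$. Unused blocks are assigned any nonzero jump. Coordinates and cost coefficients that we do not mention are zero.

**Lemma 6.** *The set $K$ of nonnegative multiples of jumps is a convex cone.*

*Proof.* Zero is a jump. Given two nonzero jumps, apply Lemma 5 with $\eta_{kn}\to0$ as $n\to\infty$. For $s,t\in[0,1/8]$, let $\xi^n=\zeta^n$ have first two blocks $se_n$ and $te_n$. These arrays tend to zero, so (4) shows that $s^2(a_1,b_1)+t^2(a_2,b_2)$ is a jump. $\square$

## 3. Existence Results for (SVQEP)

We first build a game in which both players gain by coordinating, but which has no equilibrium. The idea of pushing mass along an infinite sequence of coordinates comes from the fixed-point-free maps of Kakutani [19] and of Lin and Sternfeld [20].

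**Lemma 7.** *There are nonempty compact convex sets $E,E'\subset8Q$ and numbers $\tau_n>0$ such that, whenever $|\theta_n|,|\theta'_n|\le\tau_n$, the game on $E\times E'$ with losses*
$$\xi_0-\sum_n(1+\theta_n)\xi_n\zeta_n,\qquad\zeta_1-\sum_n(1+\theta'_n)\xi_n\zeta_n\tag{7}$$
*has no Nash equilibrium.*

*Proof.* Regard $\Sigma=[0,1]\times Q$ as a closed bounded convex subset of the Hilbert space $\mathbb R\times\ell^2$. For $w=(r,p)$, with $p_{-1}=0$, put
$$N_n=p_{n-1}+p_n+p_{n+1},\qquad m=\sum_np_nN_n,\qquad G(w)=r\Big(m-\frac23\Big)+\frac{1-2r}{10}\,\omega(p).$$

(I) Let $\delta=10^{-3}$, and let $\pi=(\pi_*,\pi_0,\pi_1,\dots)$ satisfy $|\pi_*|\le\delta$ and $|\pi_n|\le\delta2^{-n}$. We claim that no $w\in\Sigma$ satisfies
$$\langle\nabla G(w)+\pi,\ \tilde w-w\rangle\le0\quad\forall\tilde w\in\Sigma.\tag{8}$$
The coordinates of $\nabla G(w)+\pi$ are
$$\gamma_*=m-\frac23-\frac{\omega(p)}5+\pi_*,\qquad\gamma_n=2rN_n+\frac{1-2r}{10}2^{-n}+\pi_n.$$
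Suppose that (8) holds. Then every index in the support of $p$ maximizes $\gamma_n$. If some $\gamma_n$ is positive, then $\sum_np_n=1$, and the support is finite because $\gamma_n\to0$.

*Case $r\le2/5$.* Here $\gamma_0>0$. If the largest index $n$ of the support is positive, then $N_{n-1}\ge N_n$, and
$$\gamma_{n-1}-\gamma_n\ge2^{-n}(1/50-3\delta)>0,$$
which is impossible. Hence $p=e_0$. Then $\gamma_*\ge2/15-\delta>0$, which contradicts $r<1$.

*Case $r\ge3/5$.* If $p\ne0$, the smallest index $n$ of the support satisfies $N_{n+1}\ge N_n$, and
$$\gamma_{n+1}-\gamma_n\ge2^{-n-1}(1/50-3\delta)>0.$$
Hence $p=0$. Then $\gamma_*<0$, which contradicts $r>0$.

*Case $2/5<r<3/5$.* Here $\gamma_*=0$, so $0.66<m<0.87$. Let $N^*=\max_nN_n\ge m$. Since $|\gamma_n-2rN_n|\le0.021$, some $\gamma_n$ is positive, and on the support
$$N_n\ge N^*-0.06>1/2.$$
Two indices of the support therefore differ by at most 2. Consequently $N^*=1$ and $m\ge0.94$, a contradiction. This proves the claim.

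(II) Let $L\ge1$ bound the second derivative of $G$ on $\Sigma$. The function
$$\psi(w)=1+\tfrac12\|w\|^2-G(w)/L$$
is convex and norm continuous on $\Sigma$, with values in $[0,3]$. It is therefore lower semicontinuous for coordinatewise convergence. Thus
$$E=\{(s,0,w):w\in2\Sigma,\ \tfrac12\|w\|^2\le s\le4\},\qquad E'=\{(0,s',w'):w'\in\Sigma,\ \psi(w')\le s'\le3\}$$
are compact convex subsets of $8Q$. Set $\tau_n=\delta2^{-n}/(3L)$.

Consider an equilibrium of (7), and write products coordinatewise on the coordinates of $w$. Optimality for player 1 gives $s=\|w\|^2/2$ and $w=(1+\theta)w'$, since this unconstrained minimizer lies in $2\Sigma$. For player 2, the point $w'$ minimizes $\psi-\langle(1+\theta')w,\cdot\rangle$ on $\Sigma$. The first-order condition is (8) at $w'$, with
$$\pi=L\big((1+\theta)(1+\theta')-1\big)w'.$$
This vector satisfies the bounds in (I), a contradiction. $\square$

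**Theorem 8.** *Under the standing assumption, $(f,g)$ is universally solvable for fixed constraints if and only if at least one of the following conditions holds:*

(1) *some pair $(\lambda,\mu)\in B\times B$ is reciprocal;*

(2) *$\lambda f$ or $\lambda g$ is separable for some $\lambda\in B$.*

*Proof. Sufficiency.* Absorb the private costs into $f,g$. If $\lambda f$ is separable, some $\bar x$ minimizes $\lambda f(\cdot,y)$ on $S$ for all $y$. Together with a minimizer of $\lambda g(\bar x,\cdot)$ on $T$, it is a solution. The case of $g$ is symmetric.

If $(\lambda,\mu)$ is reciprocal, we use finite approximation as in [8]. Take increasing polytopes $S_n,T_n$ whose unions are dense in $S,T$. By Nash's theorem, $(\lambda f,\mu g)$ has an equilibrium $(x_n,y_n)$ on $S_n\times T_n$. Along a subsequence, these converge to some $(\bar x,\bar y)$ with a jump $(a,b)$. Separate continuity and density give
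$$
\begin{aligned}
\lambda f(\bar x,\bar y)+\lambda a&\le\lambda f(x,\bar y)\quad\forall x\in S,\\
\mu g(\bar x,\bar y)+\mu b&\le\mu g(\bar x,y)\quad\forall y\in T.
\end{aligned}\tag{9}
$$
Taking $x=\bar x$ and $y=\bar y$ shows that $\lambda a\le0$ and $\mu b\le0$. Both vanish by reciprocity, so $(\bar x,\bar y)$ is a solution.

*Necessity.* Assume that both conditions fail. We construct a single problem none of whose scalarizations has an equilibrium.

(I) *Covering the weights.* Let $O$ be the set of pairs $(\lambda,\mu)$ for which some jump satisfies $\lambda a<0$ and $\mu b<0$. By the Lindelöf property, $O$ is the union of at most countably many relatively open sets
$$O_k=\{(\lambda,\mu):\lambda a_k<-\kappa_k,\ \mu b_k<-\kappa_k\},\qquad k\ge2,$$
where $(a_k,b_k)$ is a nonzero jump and $\kappa_k>0$. Define the compact convex sets
$$F=\{\lambda\in B:\lambda a\ge0\text{ for all jumps}\},\qquad F'=\{\mu\in B:\mu b\ge0\text{ for all jumps}\}.$$
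Every pair in $F\times F'$ is reciprocal, so one of these sets is empty. By symmetry, assume that $F'=\emptyset$.

Let $(\lambda,\mu)\notin O$. Since this pair is not reciprocal, some jump satisfies either $\lambda a=0>\mu b$ or $\mu b=0>\lambda a$. In the first case $\lambda\in F$. Indeed, if a jump had $\lambda a'<0$, then $(a',b')+N(a,b)\in K$, for large $N$, would show that $(\lambda,\mu)\in O$. The second case would likewise give $\mu\in F'$. Hence
$$B\times B=O\cup(F\times B).\tag{10}$$

We apply Lemma 5 once, with constraints that are products over the blocks. The variables $u,v$ are counted with block 1. By (4), an equilibrium of a scalarization is then an equilibrium in each block. Block $k\ge2$ will exclude $O_k$, and block 1 will exclude $F\times B$.

(II) *The blocks $k\ge2$.* Put $\rho_k=2^{-k-4}$. With the notation of Lemma 7, use the strategy sets $\rho_kE$ and $\rho_kE'$, and set
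$$\eta_{kn}=\kappa_k\tau_n,\qquad c_{k0}=-\rho_ka_k,\qquad c'_{k1}=-\rho_kb_k.$$
These coefficients satisfy the summability condition of Lemma 5.

For $(\lambda,\mu)\in O_k$, divide the scalarized losses of block $k$ by the positive numbers $-\rho_k^2\lambda a_k$ and $-\rho_k^2\mu b_k$. The result is (7), with
$$1+\theta_n=\frac{\lambda a_{kn}}{\lambda a_k},\qquad1+\theta'_n=\frac{\mu b_{kn}}{\mu b_k}.$$
Since $|\theta_n|,|\theta'_n|\le\tau_n$, this block has no equilibrium. If $F=\emptyset$, the proof is complete.

(III) *Data for block 1.* Let $\lambda_0$ be a relative interior point of $F$. The convex cone
$$\{b:(a,b)\in K,\ \lambda_0a=0\}$$
meets $-\operatorname{int}P$. Otherwise Lemma 2 would give a weight $\mu$ that is nonnegative on it, and $(\lambda_0,\mu)$ would be reciprocal. So there is a jump $(a,b)$ with $\lambda_0a=0$ and
$$\kappa:=\min_{\mu\in B}(-\mu b)>0.$$
The affine function $\lambda\mapsto\lambda a$ is nonnegative on $F$ and vanishes at $\lambda_0$. Hence $\lambda a=0$ for all $\lambda\in F$. We assign this jump to block 1.

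Since no $\lambda f$ is separable, $F$ is disjoint from the annihilator of the span of the values of $\hat f$. Strict separation gives a vector
$$z=\sum_{i=1}^N\hat f(u^i,v^i)\quad\text{with}\quad\nu:=\min_{\lambda\in F}\lambda z>0.$$
Put $J=2N$. With indices modulo $J$, define
$$(\bar u_{2i-1},\bar v_{2i-1})=(u^i,v^i),\qquad(\bar u_{2i},\bar v_{2i})=(0,0).$$
Then $\sum_{j=1}^J\hat f(\bar u_{j+1}-\bar u_j,\bar v_j)=-z$. We can therefore choose $z_1,\dots,z_J\in Z$ such that
$$\hat f(\bar u_{j+1}-\bar u_j,\bar v_j)+z_{j+1}-z_j=-z/J\qquad\text{for all }j\bmod J.\tag{11}$$

Let $U,V$ be the spans of the $u^i$ and of the $v^i$, and put $\rho=1/(4J)$. Choose $\sigma>0$ so small that, for all $j,l$,
$$\sigma\bar u_j\in U_0,\qquad\sigma\bar v_j\in V_0,\qquad\sigma^2|\hat g(\bar u_l,\bar v_j)|\le\kappa\rho^24^{-J}/20.\tag{12}$$
Then choose $\tau>0$ with $2\tau<\sigma^2\nu/J$.

Relabel the coordinates of block 1 by pairs $[j,n]$, where $1\le j\le J$ and $n\ge0$. Set
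$$\eta_{[j,n]}=\min\{\kappa/10,\ \tau4^{-n}/100\},\qquad c_{[j,n]}=\rho^{-1}\big(\sigma^22^{-n}z_j+\tau4^{-n}k_0\big).$$
These cost coefficients are summable.

Player 1 chooses $p^1,\dots,p^J\in Q$ such that the numbers $t_j=\omega(p^j)$ sum to 1. Player 2 chooses a probability vector $(s_1,\dots,s_J)$ and vectors $q^j\in s_jQ$. Their strategies in block 1 are
$$u=\sigma\sum_jt_j\bar u_j,\quad\xi_{[j,n]}=\rho p^j_n;\qquad v=\sigma\sum_js_j\bar v_j,\quad\zeta_{[j,n]}=\rho4^{-j}q^j_n.$$
Both strategy sets are nonempty, compact, and convex, and they lie in the domains allowed by Lemma 5.

(IV) *Block 1 has no equilibrium for $\lambda\in F$ and $\mu\in B$.* Suppose that it has one. Since $\lambda a=0$, the scalarized loss of player 1 against the equilibrium strategy of player 2 is
$$\sigma^2\lambda\Big[\hat f\Big(\sum_jt_j\bar u_j,\sum_js_j\bar v_j\Big)+\sum_jt_jz_j\Big]+\sum_{j,n}A_{jn}p^j_n,\tag{13}$$
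where $|A_{jn}-\tau4^{-n}|\le\tau4^{-n}/100$.

Let $\varphi_j$ be the piecewise affine function on $[0,1]$ with nodes $\varphi_j(2^{-n})=A_{jn}$ and with $\varphi_j(0)=0$. Its slope on $[2^{-n-1},2^{-n}]$ lies between $1.4\,\tau2^{-n}$ and $1.6\,\tau2^{-n}$. Thus $\varphi_j$ is increasing, convex, and $2\tau$-Lipschitz, and it has a kink at every interior node.

Regard $p^j$ as a probability distribution with mass $p^j_n$ at $2^{-n}$ and the remaining mass at $0$. Its mean is $t_j$. By Jensen's inequality, the minimum of $\sum_nA_{jn}p^j_n$ for given $t_j$ is $\varphi_j(t_j)$. If $t_j>0$, this minimum is attained only on one positive node or on two adjacent positive nodes. At the equilibrium we therefore have
$$t_j>0\quad\Longrightarrow\quad\max_np^j_n\ge1/2.\tag{14}$$

Let $i$ be the least index with $t_i>0$, and put $\beta=-\mu b\ge\kappa$. After minimization over the $q^j$, the loss of player 2 is linear in $(s_j)$. The coefficient of $s_j$ is
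$$\sigma^2\mu\hat g\Big(\sum_lt_l\bar u_l,\bar v_j\Big)-R_j,\qquad R_j=\rho^24^{-j}\max_n\big(p^j_n\,|\mu b_{[j,n]}|\big).$$
We have $0.9\beta\le|\mu b_{[j,n]}|\le1.1\beta$. Hence $R_j=0$ for $j<i$, while (14) gives
$$R_i\ge0.45\,\beta\rho^24^{-i},\qquad R_j\le0.275\,\beta\rho^24^{-i}\quad(j>i).$$
By (12), the coefficient of $s_i$ is strictly the smallest. So $s_i=1$.

Now let player 1 replace $(t_i,t_{i+1})$ by $(0,t_i+t_{i+1})$, choosing the distributions optimally. By (11) and the Lipschitz bound, (13) changes by at most
$$t_i(2\tau-\sigma^2\nu/J)<0.$$
This is a contradiction.

By (10), no scalarization has an equilibrium. By Lemma 2, the problem has no solution. $\square$

*Remark 9.* The cycle (11) is related to the cycle criterion for potential games of Monderer and Shapley [21]. Here the private costs spread the total gain evenly around the cycle, so that every step is profitable for all weights in $F$ at once.

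Moving constraints leave much less room for discontinuity.

**Theorem 10.** *Under the standing assumption, $(f,g)$ is universally solvable for moving constraints if and only if $\lambda f$ and $\mu g$ are jointly continuous for some $\lambda,\mu\in B$.*

*Proof.* Sufficiency is Debreu's argument [22]. By Berge's maximum theorem, the constrained best-response maps for $\lambda(f+c)$ and $\mu(g+c')$ are upper semicontinuous with nonempty compact convex values. The Fan-Glicksberg theorem [23] gives a fixed point of their product, and this is a solution.

For necessity, we first describe a construction that will be used again in Section 4. Take nonzero jumps $(a_1,b_1)$ and $(a_2,b_2)$, numbers $\rho_1,\rho_2\in[0,1/8]$, and a vector $z\in Z$. Put
$$w=\rho_1^2a_1-\rho_2^2a_2.$$
Apply Lemma 5 with all tolerances equal to some $\eta>0$.

Define $\gamma:[0,1]\to Q$ by $\gamma(0)=0$, by $\gamma(1/n)=e_n$ for $n\ge1$, and by affine interpolation. This path is coordinatewise continuous, and $1/2\le\|\gamma(t)\|_2^2\le1$ for $t>0$. For $s,t\in[0,1]$, specify the first three blocks by
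$$\xi(s,t)=\Big(s\rho_1\gamma(t),\ (1-s)\rho_2\gamma(t),\ \frac{s}{16}e_0\Big),\qquad
\zeta(t)=\Big(\rho_1\gamma(t),\ \rho_2\gamma(t),\ \frac{t}{16}e_1\Big).$$
Every continuous function $\chi:C\times D\to[0,1]$ defines moving constraints
$$S(x,y)=\{I(\xi(s,\chi(x,y))):s\in[0,1]\},\qquad T(x,y)=\{I'(\zeta(\chi(x,y)))\}.\tag{15}$$
Set $c_{30}=16z$. By (4), the loss of player 1 at $(\xi(s,t),\zeta(t))$ is affine in $s$. Its slope $\Delta(t)$ satisfies
$$\Delta(0)=z,\qquad\big|\Delta(t)-z-\|\gamma(t)\|_2^2\,w\big|\le\eta\quad(t>0).\tag{16}$$

Now suppose that no $\lambda f$ is continuous; the case of $g$ is symmetric. Let $K_1$ be the projection of $K$ on the first factor. By Lemma 6, $K_1-K_1$ is a subspace. No weight $\lambda$ vanishes on it, since otherwise $\lambda f$ would be continuous. By Lemma 2, this subspace meets $\operatorname{int}P$. After scaling, we can therefore arrange that $w\in\operatorname{int}P$.

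Take $z=-w/4$ and $\eta=\min_{\lambda\in B}\lambda w/5$. Then (16) gives $\Delta(0)\in-\operatorname{int}P$, and $\Delta(t)\in\operatorname{int}P$ for $t>0$. Let $\chi(x,y)$ be $16\ell_{30}(x)-1/2$, truncated to $[0,1]$.

At a feasible point we have $t=\max\{s-1/2,0\}$. If $s>1/2$, player 1 strictly improves by changing $s$ to $0$. If $s\le1/2$, player 1 strictly improves by changing $s$ to $1$. Hence there is no solution. $\square$

The next example shows that reciprocity in Theorem 8 cannot be replaced by semicontinuity of a positively weighted sum, as in [7].

*Example 11.* Let $Z=\mathbb R$, $P=\mathbb R_+$, $C=Q$, and
$$D=\{(q,q')\in Q\times Q:q'_n\ge q_n^2\text{ for all }n\},\qquad f=\langle p,q'\rangle,\qquad g=-\langle p,q\rangle.$$
The Cauchy-Schwarz inequality, applied to the tails of the two series, shows that every jump satisfies $b^2\le a$. So reciprocity holds.

On the other hand, the sequence $(e_n,(te_n,t^2e_n))$ has the jump $(t^2,-t)$ for each $t\in(0,1]$. Hence no function $\alpha f+\beta g$ with $\beta>0$ is lower semicontinuous.

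## 4. Well-Posedness of (SVQEP)

We use the notion of well-posedness from [5, 6].

*Definition 12.* A sequence $(x_n,y_n)$ in $C\times D$ is an *LP sequence* if, for some nonnegative $\varepsilon_n\to0$,
$$
\begin{gathered}
d(x_n,S(x_n,y_n))\le\varepsilon_n,\qquad d(y_n,T(x_n,y_n))\le\varepsilon_n,\\
f(x,y_n)-f(x_n,y_n)+\varepsilon_nk_0\notin-\operatorname{int}P\quad\forall x\in S(x_n,y_n),\\
g(x_n,y)-g(x_n,y_n)+\varepsilon_nk_0\notin-\operatorname{int}P\quad\forall y\in T(x_n,y_n).
\end{gathered}\tag{17}
$$
The problem is *generalized LP well-posed* if it has a solution and every LP sequence has a subsequence converging to a solution. The pair $(f,g)$ is *universally well-posed* for fixed (moving) constraints if this holds for all private costs and all fixed (moving) constraints.

**Theorem 13.** *Under the standing assumption, $(f,g)$ is universally well-posed for fixed constraints if and only if every pair $(\lambda,\mu)\in B\times B$ is reciprocal.*

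*Proof.* Suppose that every pair is reciprocal, and absorb the private costs into $f,g$. A solution exists by Theorem 8. Given an LP sequence, Lemma 2 provides $\lambda_n,\mu_n\in B$ such that
$$\lambda_nf(x_n,y_n)\le\lambda_nf(x,y_n)+\varepsilon_n,\qquad\mu_ng(x_n,y_n)\le\mu_ng(x_n,y)+\varepsilon_n$$
for all $x\in S$ and $y\in T$. Along a subsequence, the weights converge to some $(\lambda,\mu)$, and the points converge to some $(\bar x,\bar y)\in S\times T$ with a jump $(a,b)$. In the limit we obtain (9). As before, reciprocity shows that $(\bar x,\bar y)$ is a solution.

Conversely, suppose that $(\lambda,\mu)$ is not reciprocal. By symmetry, we may assume that some jump satisfies $\lambda a<0$ and $\mu b\le0$. Use it in block 1 of Lemma 5, with $\eta_{1n}\to0$. Take the constraints
$$\xi_1\in\tfrac14Q,\qquad\zeta_1\in\tfrac14Q,\qquad\zeta_{10}=0,$$
and set $c_{10}=-\delta k_0$, where $0<\delta<|\lambda a|/4$.

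Consider the feasible points $\xi_1=\zeta_1=e_n/4$, for $n\ge1$. Against them, the scalarized losses are
$$-\delta\xi_{10}+\tfrac14\xi_{1n}\lambda a_{1n},\qquad\tfrac14\zeta_{1n}\mu b_{1n}.$$
For large $n$, player 1 is playing optimally, and player 2 can gain at most $\eta_{1n}/16$. By Lemma 2, these points form an LP sequence.

Its limit is $(I(0),I'(0))$. There the deviation $\xi_1=e_0/4$ changes the loss of player 1 by $-\delta k_0/4\in-\operatorname{int}P$. So the limit is not a solution. $\square$

**Theorem 14.** *Under the standing assumption, $(f,g)$ is universally well-posed for moving constraints if and only if $f$ and $g$ are jointly continuous.*

*Proof.* For sufficiency we argue as in [5, 6], after absorbing the private costs. A solution exists by Theorem 10. An LP sequence has a convergent subsequence, and its limit $(\bar x,\bar y)$ is feasible because $S,T$ have closed graphs.

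Suppose that $f(x,\bar y)-f(\bar x,\bar y)\in-\operatorname{int}P$ for some $x\in S(\bar x,\bar y)$. Lower semicontinuity gives $x'_n\in S(x_n,y_n)$ with $x'_n\to x$ along the subsequence. By continuity of $f$, these points violate (17) for large $n$. The same argument applies to $g$.

For necessity, suppose by symmetry that $f$ is discontinuous. Then $\lambda a\ne0$ for some jump $(a,b)$ and some $\lambda\in B$. In the construction (15), use this jump in both of the first two blocks. Choose $(\rho_1,\rho_2)$ to be $(1/8,0)$ or $(0,1/8)$, so that $\lambda w<0$. Put $\eta=|\lambda w|/5$ and $z=\eta k_0$. Let $\chi(x,y)$ be $16\ell'_{31}(y)$, truncated to $[0,1]$.

Every point $(I(\xi(1,t)),I'(\zeta(t)))$ is then feasible. For $t>0$ it is a solution, because (16) gives $\lambda\Delta(t)<0$ and $T$ is single-valued. For $t=0$ it is not a solution, because $\Delta(0)\in\operatorname{int}P$. Thus a sequence of exact solutions converges to a point that is not a solution. $\square$

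For scalar payoffs, the four theorems answer the second question of the Introduction.

**Corollary 15.** *Let $Z=\mathbb R$ and $P=\mathbb R_+$, and let the standing assumption hold.*

(i) *Suppose that neither $f$ nor $g$ is separable. For fixed constraints, universal solvability, universal well-posedness, and reciprocal upper semicontinuity of $(-f,-g)$ are equivalent.*

(ii) *For moving constraints, universal solvability, universal well-posedness, and joint continuity of $f$ and $g$ are equivalent.*

*Proof.* The set $B$ is a single point. Apply Theorems 8, 10, 13, and 14. $\square$

*Example 16.* Let $C=D=Q$, $f=\langle x,y\rangle a$, and $g=\langle x,y\rangle b$, with the usual order on $Z$. The jumps are the vectors $t(a,b)$ with $0\le t\le1$.

(i) For $Z=\mathbb R$ and $(a,b)=(1,-1)$, the pair is universally well-posed for fixed constraints, although $g$ is not lower semicontinuous. It is not universally solvable for moving constraints.

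(ii) For $Z=\mathbb R$ and $a=b=-1$, the players have a common interest. Nevertheless, some private costs and fixed constraints leave no equilibrium.

(iii) For $Z=\mathbb R^2$ and $a=b=(1,-1)$, the pair is universally solvable even for moving constraints. It is not universally well-posed even for fixed constraints.

The last example shows that the finite dimension of $Z$ cannot simply be dropped.

*Example 17.* Let $Z$ be the Banach space of convergent real sequences, let $P$ be its nonnegative cone, and let $k_0=(1,1,\dots)$. Take
$$S=C=[0,1],\qquad T=D=Q,\qquad f(x,y)=x(k_0-y),\qquad g=0.$$
These mappings are biaffine, and $\lambda f$ is jointly continuous for every $\lambda\in Z^*$. Each point $(1,e_n)$ is a solution, since the $n$th coordinate of $f(\cdot,e_n)$ vanishes. Their limit $(1,0)$ is not a solution, since $f(0,0)-f(1,0)=-k_0$.

*Remark 18.* (i) The payoffs in Example 17 are demicontinuous and naturally quasiconvex. Hence [6, Theorem 16] needs a restriction on the objective space. In its proof, the index beyond which the scalar inequalities hold depends on the functional.

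(ii) Our results concern all constraints and private costs at once; an individual problem may be solvable when the conditions fail. The necessity proofs use biaffinity and separate continuity, and we make no claim of necessity outside this class.

## References

[1] A. N. Tykhonov, "On the stability of the functional optimization problem," *USSR Computational Mathematics and Mathematical Physics*, vol. 6, no. 4, pp. 28–33, 1966.

[2] E. S. Levitin and B. T. Polyak, "Convergence of minimizing sequences in conditional extremum problems," *Soviet Mathematics Doklady*, vol. 7, pp. 764–767, 1966.

[3] J.-Y. Fu, "Symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 285, pp. 708–713, 2003.

[4] A. P. Farajzadeh, "On the symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 322, pp. 1099–1110, 2006.

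[5] W. Y. Zhang, "Well-posedness for convex symmetric vector quasi-equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 387, pp. 909–915, 2012.

[6] K. Wang, W. Zhang, and M. Fang, "Existence and well-posedness for symmetric vector quasi-equilibrium problems," *Abstract and Applied Analysis*, 2014.

[7] P. Dasgupta and E. Maskin, "The existence of equilibrium in discontinuous economic games, I: Theory," *Review of Economic Studies*, vol. 53, pp. 1–26, 1986.

[8] L. K. Simon, "Games with discontinuous payoffs," *Review of Economic Studies*, vol. 54, pp. 569–597, 1987.

[9] P. J. Reny, "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, vol. 67, pp. 1029–1056, 1999.

[10] A. McLennan, P. K. Monteiro, and R. Tourky, "Games with discontinuous payoffs: a strengthening of Reny's existence theorem," *Econometrica*, vol. 79, pp. 1643–1664, 2011.

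[11] M. R. Baye, G. Tian, and J. Zhou, "Characterizations of the existence of equilibria in games with discontinuous and non-quasiconcave payoffs," *Review of Economic Studies*, vol. 60, pp. 935–948, 1993.

[12] G. Tian, "On the existence of equilibria in games with arbitrary strategy spaces and preferences," *Journal of Mathematical Economics*, vol. 60, pp. 9–16, 2015.

[13] G. Carmona, "On the existence of equilibria in discontinuous games: three counterexamples," *International Journal of Game Theory*, vol. 33, pp. 181–187, 2005.

[14] Y. J. Levy, "On games without approximate equilibria," *International Journal of Game Theory*, vol. 49, pp. 1125–1128, 2020.

[15] R. S. Simon and G. Tomkowicz, "A Bayesian game without ε-equilibria," *Israel Journal of Mathematics*, vol. 227, pp. 215–231, 2018.

[16] S. Hanneke, R. Livni, and S. Moran, "Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games," in *Proceedings of the 34th Conference on Learning Theory*, 2021.

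[17] R. Holzman, "The minimax property in infinite two-person win-lose games," *Mathematics of Operations Research*, vol. 50, pp. 2287–2300, 2025.

[18] L. S. Shapley, "Equilibrium points in games with vector payoffs," *Naval Research Logistics Quarterly*, vol. 6, pp. 57–61, 1959.

[19] S. Kakutani, "Topological properties of the unit sphere of a Hilbert space," *Proceedings of the Imperial Academy, Tokyo*, vol. 19, pp. 269–271, 1943.

[20] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, pp. 633–639, 1985.

[21] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[22] G. Debreu, "A social equilibrium existence theorem," *Proceedings of the National Academy of Sciences*, vol. 38, pp. 886–893, 1952.

[23] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, pp. 170–174, 1952.
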